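\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MISE}{\mathrm{MISE}^*}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\noindent{\LARGE\bf Minimax Graphon Estimation in Unbalanced\\[0.5ex] Bipartite Networks}
\vspace{2ex}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies how accurately an anisotropic Lipschitz graphon can be estimated, without an oracle, from a bipartite network with $m$ nodes of one type, $l\le m$ nodes of the other, and sparsity $\rho$. Assuming $\log m=O(l^{1/50})$, we give upper and lower bounds on the minimax mean integrated squared error for every $\rho$. They agree up to constants, except in two narrow transition ranges where they differ by logarithmic factors. Consistent estimation is possible exactly when $\rho^2ml\to\infty$ and $\rho l\ge m^{-o(1)}$. The graphon can therefore be recovered even when almost all nodes are isolated. For dense networks the minimax rate is $l^{-1}(1+\log^2l/\log m)$, for all $m\ge l$.
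\end{abstract}

\section{Introduction}
A graphon describes an exchangeable network non-parametrically, and a blockmodel can be regarded as a histogram of it (Olhede and Wolfe 2014). For networks with one type of node, the optimal rates for estimating the matrix of edge probabilities were found by Gao et al.\ (2015) and Klopp et al.\ (2017). An estimate of that matrix yields an estimate of the graphon, with an extra error due to the sampling of the nodes. Lower bounds for the graphon itself are harder to obtain, because it is identified only up to relabelling. For step functions they are given by Klopp et al.\ (2017) and McMillan and Smith (2018).

In a bipartite network the two types of node can differ in number and in smoothness. Bartlett (2015) introduced the anisotropic graphon for this setting. With $m\ge l$ nodes and sparsity $\rho$, Lemma 1 and Proposition 2 of that paper bound the mean integrated squared error (MISE) of a blockmodel by a multiple of $(\rho ml)^{-1/2}+1/l$, provided that an oracle supplies the latent order of the nodes. Without the oracle, the best bound known to us comes from the least squares theory of Gao et al.\ (2016) and Donier-Meroz et al.\ (2023). For Lipschitz graphons it has order
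\begin{equation}\label{old}
\frac{\log(e+t)}{t}+\frac1l,\qquad t=\rho l .
\end{equation}
The lower bounds of Donier-Meroz et al.\ concern step functions. Bound (\ref{old}) does not improve as $m$ grows, and it is vacuous if the degrees on the larger side stay bounded. Yet this is the usual situation when many customers each review a few products.

We show that the graphon can often be estimated far more accurately than (\ref{old}), and we prove corresponding lower bounds. The nodes on the larger side need not be located individually, since their distribution can be found by deconvolution. Several parts of this programme have precedents. The role of $\rho^2ml$ in clustering the smaller side is known for two-block models (Florescu and Perkins 2016). Li et al.\ (2015) learn mixtures of discrete distributions by reducing the dimension with second moments and then using longer samples, with requirements that depend polynomially or exponentially on that dimension. For one-dimensional binomial and Poisson mixtures, sharp Wasserstein rates are due to Tian et al.\ (2017), Vinayak et al.\ (2019) and Miao et al.\ (2024). Our mixture lies on an unknown curve in a space of growing dimension. Our main tools are a deconvolution inequality that is free of this dimension, and a construction showing when a curve is harder to estimate than a line.

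Section \ref{main} defines the model and the estimator, and states the main theorem. Section \ref{steps} gives the lemmas behind it and discusses the number of groupings. Section \ref{examples} evaluates the rate in several regimes. The longer proofs are in the Appendix.

\section{The Anisotropic Graphon and its Minimax Risk}\label{main}
We first specify the model and the loss. Rows of the adjacency matrix are called $X$-nodes, and columns are called $Y$-nodes.

\begin{Definition}[Anisotropic graphon model]
Fix $M_X,M_Y>0$. Let $\mathcal F$ be the set of $f:[0,1]^2\to[0,1]$ with
\[|f(x,y)-f(x',y')|\le M_X|x-x'|+M_Y|y-y'|.\]
Let $m\ge l\ge3$, and let $\rho\in(0,1]$ be known. The unobserved variables $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_l$ are independent and uniform on $[0,1]$. Given these, the $A_{ij}\sim\operatorname{Bernoulli}(\rho f(\xi_i,\eta_j))$ are independent.
\end{Definition}
\noindent Like Klopp et al.\ (2017), we fix the scale by bounding $f$, where Bartlett (2015) normalises its integral.

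\begin{Definition}[Minimax MISE]
With $\pi,\pi'$ ranging over couplings of two uniform laws, put
\[\delta^2(f,f')=\inf_{\pi,\pi'}\iint\{f(x,y)-f'(x',y')\}^2\,d\pi(x,x')\,d\pi'(y,y'),\qquad
\MISE=\inf_{\hat f}\sup_{f\in\mathcal F}\E\,\delta^2(\hat f,f).\]
\end{Definition}
\noindent The pseudometric $\delta$ is the usual $L^2$ distance after optimal relabelling of the two margins.

\begin{Definition}[Grouping and deconvolution errors]
Put $t=\rho l$, $\tau=\rho^2ml$ and $L=\log m$. Define
\begin{align*}
\Gamma&=\min\left\{\Big(\frac{\log(e+\tau)}{\tau}\Big)^{2/5},\frac{\log(e+l\sqrt t/m)}{t}\right\},&
\Delta&=\frac{(1+|\log(t/L)|)^2}{L(t+L)},\\
\Gamma^+&=\min\left\{\Big(\frac{\log(e+\tau)}{\tau}\Big)^{2/5},\frac{\log(e+t)}{t}\right\},&
\Delta^+&=\begin{cases}\Delta,&t\le L,\\ \min\Big\{\dfrac1{L^2},\dfrac{\log^2(e+t)}{tL}\Big\},&t>L,\end{cases}
\end{align*}
and set $R=\min\{1,\,1/l+\Gamma+\Delta\}$ and $R^+=\min\{1,\,1/l+\Gamma^++\Delta^+\}$.
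\end{Definition}

The estimator groups the $Y$-nodes only. Suppose that $l=kh$, and let $G=(g_1,\dots,g_k)$ divide these nodes into groups of size $h$. With $N_{ib}=\sum_{j\in g_b}A_{ij}$ and $n=\lfloor m/2\rfloor$, define
\begin{equation}\label{Q}
Q(G)=\sum_{i=1}^n\sum_{b=1}^k\big\{N_{ib}(N_{ib}-1)-(N_{ib}-k^2)_+^2\big\}.
\end{equation}
This modularity counts common neighbours within groups, and limits the influence of very large counts. The group means and the within-group error of $(f,\eta)$ are
\[\theta_{G,b}(x)=\frac1h\sum_{j\in g_b}f(x,\eta_j),\qquad
\beta_G(x)^2=\frac1l\sum_b\sum_{j\in g_b}\{f(x,\eta_j)-\theta_{G,b}(x)\}^2,\qquad \beta_G^2=\int_0^1\beta_G(x)^2dx.\]
The functions $\theta_{G,b}(\cdot)$ and $\beta_G(\cdot)$ are $M_X$-Lipschitz.

\begin{Algorithm}\label{alg}
When neither a constant nor least squares attains $R^+$, proceed as follows, with the choices specified in Appendix C.
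\begin{enumerate}
\item Find a maximiser $\hat G$ of $Q$.
\item For each $X$-node $i>n$, form a randomised vector of edge counts to the groups of $\hat G$.
\item By minimum distance, select a pair $(f',\eta')$ that fits the distribution of these vectors.
\item Return $\hat f(x,y)=\theta'_{\hat G,\lceil ky\rceil}(x)$, where $\theta'_{\hat G}$ denotes the group means of $(f',\eta')$.
\end{enumerate}
\end{Algorithm}

Throughout, $K\ge1$ is fixed. The positive constants $c,C$, and those implied by $\asymp$, depend only on $M_X,M_Y,K$.

\begin{Theorem}\label{thm}
For all $m\ge l\ge3$ and $\rho\in(0,1]$, we have $\MISE\ge cR$. If $\log m\le Kl^{1/50}$, then also
\[\MISE\le CR^+\le C R\log^2(e+t).\]
In that case
\[\MISE\asymp\min\{1,\ 1/l+\Gamma+\Delta\}\]
whenever $t\ge m^{1/K}$, and whenever both of the following hold:
\begin{enumerate}
\item[(i)] $t\le KL$ or $t\ge L^{1+1/K}$;
\item[(ii)] $m/l\le Kt^{1/2-1/K}$ or $m/l\ge t^{1/2}\log(e+t)/K$.
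\end{enumerate}
\end{Theorem}
\begin{proof}
The bound $CR^+$ is proved in Appendices A--C, and the bound $cR$ in Appendix D. It remains to compare them. Always $\Gamma^+\le\Gamma\log(e+t)$ and $\Delta^+\le2\Delta\log^2(e+t)$, and (i) gives $\Delta^+\asymp\Delta$. If $t\le1$, or under the first alternative in (ii), $\log(e+l\sqrt t/m)\asymp\log(e+t)$. If $t>1$ and the second alternative holds, then $\tau=t^2m/l\ge t^{5/2}\log(e+t)/K$, so the first entry of $\Gamma$ is at most $C/t$. Thus (ii) gives $\Gamma^+\asymp\Gamma$. Finally, $t\ge m^{1/K}$ gives $\Delta^+\asymp\Delta\asymp\log(e+t)/t\ge\Gamma^+$.
\end{proof}

\section{Grouping and Deconvolution}\label{steps}
Each term of the rate has its own source. The term $1/l$ is the cost of sampling the $Y$-nodes, $\Gamma$ is the cost of not knowing their positions, and $\Delta$ is the cost of seeing few edges at each $X$-node.

\subsection{Grouping the $Y$-nodes}
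Maximising $Q$ comes within a constant of the error $k^{-2}$ of the oracle grouping, until $k$ reaches $(\tau/\log\tau)^{1/5}$. This explains the exponent $2/5$.

\begin{Lemma}\label{group}
Let $l=kh$ with $k,h\ge2$, $20t\le k^3$ and $k^5\log k\le\tau$. Then, for a constant $C_1$,
\[\E\beta_{\hat G}^2\le C(k^{-2}+l^{-1}),\qquad \PP(\beta_{\hat G}>C_1/k)\le4e^{-l}+ke^{-h/4}+Ck^2/m.\]
\end{Lemma}
\begin{proof}This is given in Appendix A.\end{proof}

\subsection{Recovering the distribution of the $X$-nodes}
Give $\mathbb R^k$ the inner product $\langle x,x'\rangle=k^{-1}\sum_bx_bx'_b$, with norm $|\cdot|$ and quadratic Wasserstein distance $W_2$. For a signed measure $\sigma$, let $\|\sigma\|$ be its total variation norm. Let $p^t_x$ be the law of independent Poisson variables with means $tx_b/k$, and put $P_t\sigma=\int p_x^t\,d\sigma(x)$. The edge counts are not exactly Poisson. We absorb the discrepancy into a small signed correction of the mixing law.

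\begin{Definition}[Perturbed curve]\label{pc}
A signed measure $\mu=\sum_{q\ge0}\mu_q$ on $[1,2]^k$ is a perturbed curve if:
\begin{enumerate}
\item $\mu_0$ is the image of the uniform law under an $M_X$-Lipschitz map $\theta:[0,1]\to[1,2]^k$;
\item $\|\mu_q\|\le l^{-q/5}$, and $\sum_{q\ge1}\|\mu_q\|\le l^{-1/2}$;
\item $\mu_q$ is carried by $(\theta([0,1])+E_q)\cap[1,2]^k$, where $E_q$ has at most $l^{2q}$ points, each of norm at most $\sqrt{q/l}$.
\end{enumerate}
\end{Definition}

\begin{Lemma}\label{decon}
There is a constant $C_2$ with the following property. Let $l\ge C_2$, let $t$ be any number in $(0,l]$, and let $1\le\Lambda\le l^{1/10}$. Suppose that two perturbed curves satisfy $\|P_t(\mu-\nu)\|\le e^{-\Lambda}$. Then, for every $k$:
\begin{enumerate}
\item[(a)] $W_2(\mu_0,\nu_0)\le C\{\log(e+\Lambda/t)/\Lambda+l^{-1/2}\}$;
\item[(b)] if $t\ge2$ and $C_2\log t\le\Lambda\le t$, then $W_2(\mu_0,\nu_0)\le C\{(\log t)/\sqrt{t\Lambda}+l^{-1/2}\}$.
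\end{enumerate}
\end{Lemma}
\begin{proof}This is given in Appendix B.\end{proof}
\noindent We use the lemma with $\Lambda\asymp\log m$. Part (a) then has the order of the one-dimensional Poisson rate. Part (b) exceeds the one-dimensional rate by a factor $\log t$, and Theorem \ref{thm} shows that this factor is needed when $t\ge L^{1+1/K}$.

\subsection{Selecting the number of groupings}
The oracle calculation of Bartlett (2015) recommends about $(\rho ml)^{1/4}$ groupings on each margin. Without the oracle, the useful resolution is as follows.

\begin{Proposition}
An estimator with $\lceil(\MISE)^{-1/2}\rceil$ groupings on each margin attains risk $C\cdot\MISE$. An estimator with at most $k$ groupings on one of the margins has maximal risk at least $ck^{-2}$.
\end{Proposition}
\begin{proof}
Project a nearly minimax estimator $\hat f$, in the distance $\delta$, onto a finite $1/k$-net of $\mathcal F$, and average over a regular $k\times k$ grid. The error is at most $2\delta(\hat f,f)+C/k$. For the second claim take $f(x,y)=c(x+y)$. Its row means are uniform on an interval, as are its column means, and such a law is at $W_2$-distance at least $c/k$ from every law with $k$ atoms.
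\end{proof}

\section{Examples}\label{examples}
Except in Section \ref{dense}, we assume that $\log m\le Kl^{1/50}$ and $l\to\infty$.

\subsection{The threshold for consistency}
If $\tau$ is bounded then so is $t\le\sqrt\tau$, and $\Gamma$ stays away from zero. If $\tau\to\infty$ then $\Gamma^+\to0$. Each of $\Delta$ and $\Delta^+$ tends to zero exactly when $\log(1+1/t)=o(L)$. Hence
\[\MISE\to0\quad\Longleftrightarrow\quad\rho^2ml\to\infty\ \text{ and }\ \rho l\ge m^{-o(1)}.\]
For instance, with $m=l^2$ and $\rho=1/(l\log l)$ the graphon is consistently estimable, although the proportion of isolated nodes tends to one.

\subsection{Bounded degrees}
If $\rho l\asymp1$, then (\ref{old}) does not tend to zero, whereas
\[\MISE\asymp\Big(\frac{\log(e+m/l)}{m/l}\Big)^{2/5}+\Big(\frac{\log\log m}{\log m}\Big)^2.\]
The oracle bound is polynomially small here, so no estimator attains it.

\subsection{Growing degrees}
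If $t\ge m^{1/K}$, then $\MISE\asymp(\log t)/t$. In this range (\ref{old}) is optimal, including its logarithm. If $t\ge L^{1+1/K}$ and $m\ge l^2$, then
\[\MISE\asymp\frac1l+\frac{\log^2t}{t\log m}.\]
This is of smaller order than (\ref{old}) whenever $t=m^{o(1)}$.

\subsection{Dense networks}\label{dense}
For $\rho=1$ and all $m\ge l\ge3$,
\[\MISE\asymp\frac1l\Big(1+\frac{\log^2l}{\log m}\Big).\]
No growth condition is needed, because for the upper bound we may discard rows until $\log m\le1+\log^2l$. The oracle rate $1/l$ is thus attainable from the data exactly when $\log m$ is at least of order $\log^2l$.

\section{Conclusion}
We have replaced the oracle bound for the anisotropic graphon by bounds on the minimax risk, which are sharp over most sparsities and aspect ratios. Two transition ranges remain in which our bounds do not meet. They lie just above $t=\log m$ and near $m/l=\sqrt t$, and arise only if $t=m^{o(1)}$. The gap there is at most $C\log^2(e+t)$. We have not tried to optimise the exponent $1/50$. The estimator uses $\rho,M_X,M_Y$ and exhaustive search, and we make no claim about adaptive or polynomial-time estimation.

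\section*{Appendix}
Auxiliary notation is local to each part. We use repeatedly that the empirical law of $n$ independent uniform variables has expected squared $W_2$-distance at most $C/n$ from the uniform law. This follows from the variances of the order statistics.

\subsection*{Appendix A: Proof of Lemma \ref{group}}
Condition on the latent variables. Put $p_{ij}=\rho f(\xi_i,\eta_j)$, $\mu_{ib}=\E N_{ib}$ and $u=t/k$, so that $\mu_{ib}\le u\le k^2/20$. Let
\[\tilde\beta_G^2=\frac1n\sum_{i\le n}\beta_G(\xi_i)^2,\qquad S=nku^2\ge\frac{l\tau}{3k},\qquad H=3l\log k .\]
Then $H/S\le9k^{-4}$. Dropping indices, each summand in (\ref{Q}) equals
\[\mu^2+2\mu(N-\mu)+r,\qquad r=(N-\mu)^2-(N-k^2)_+^2-N.\]
We treat the three terms in turn. The first sums to $h\sum_{ij}p_{ij}^2-S\tilde\beta_G^2$.

From the sum of the second, subtract $2h\sum_{ij}p_{ij}(A_{ij}-p_{ij})$, which does not depend on $G$. What remains is a sum of independent centred variables bounded by $2u$, with variance at most $4uS\tilde\beta_G^2$. By Bernstein's inequality, with probability at least $1-2e^{-H}$ its modulus is at most
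\[C\big(\tilde\beta_G\sqrt{uSH}+uH\big)\le CS(\tilde\beta_G/k+k^{-2}).\]

For the third, $\E r=-\sum_{j\in g_b}p_{ij}^2-\E(N-k^2)_+^2$. Since $\PP(N=j)\le u^j/j!$, the last expectation is at most $Cu^22^{-k^2}$. So $\sum_{ib}\E r$ is within $CSk^{-2}$ of a quantity free of $G$. Also
\[|r|\le N+\min\{(N-\mu)^2,\,2k^2|N-\mu|\}.\]
We claim that $\E[r^2e^{c|r|/k^2}]\le Cu^2$. If $u\le1$, this follows from $|r|\le2u$ on $\{N\le1\}$ and $\PP(N=j)\le u^2/j!$ for $j\ge2$. If $u>1$, the tail bound $\PP(|N-\mu|\ge s)\le2\exp\{-\min(s^2/u,s)/4\}$ gives $\E r^4\le Cu^4$ and $\E e^{2c|r|/k^2}\le C$, and Cauchy--Schwarz applies. Consequently $\E e^{s(r-\E r)}\le e^{Cs^2u^2}$ for $|s|\le c/k^2$. The $nk$ variables $r$ are independent, so with probability at least $1-2e^{-H}$,
\[\Big|\sum_{ib}(r-\E r)\Big|\le C(\sqrt{SH}+k^2H)\le CSk^{-2}.\]

There are at most $k^l$ groupings. Hence, with probability at least $1-4e^{-l}$, there is a $Q_0$ such that
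\[|Q(G)-Q_0+S\tilde\beta_G^2|\le CS(\tilde\beta_G/k+k^{-2})\quad\text{for all }G.\]
On this event $\tilde\beta_{\hat G}\le C(\tilde\beta_{G^*}+1/k)$, where $G^*$ groups consecutive order statistics of $\eta$. If $s_b$ is the range of $\eta$ in group $b$ of $G^*$, then $\tilde\beta_{G^*}^2\le M_Y^2k^{-1}\sum_bs_b^2$. Here $s_b\sim\operatorname{Beta}(h-1,l-h+2)$, so $\E s_b^2\le k^{-2}$, and a binomial Chernoff bound gives $\PP(s_b>2/k)\le e^{-h/4}$. Finally, for every $G$, $|\beta_G-\tilde\beta_G|$ is at most $M_X$ times the $W_2$-distance between the empirical law of $\xi_1,\dots,\xi_n$ and the uniform law. Both claims follow, the second with Markov's inequality. \qed

\subsection*{Appendix B: Proof of Lemma \ref{decon}}
The proof combines approximate low rank, localisation and analytic continuation. Related uses of these three ideas appear in Doss et al.\ (2023), Han et al.\ (2018) and Polyanskiy and Wu (2019), respectively.

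\subsubsection*{A smoothing inequality}
Put $\sigma=\mu-\nu$ and $\varsigma_q=|\mu_q|+|\nu_q|$, and let $\mathcal C$ be the union of the two curves. Then $\|\sigma\|\le4$, and $e^{3q}\|\varsigma_q\|\le2l^{-q/6}$ for large $l$. For $0<\epsilon\le1$, take an $\epsilon$-net of each curve, and translate it by the points of its sets $E_q$ with $q\le6\log(1/\epsilon)/\log l$. The resulting set $S_\epsilon$ satisfies
\begin{equation}\label{cover}
|S_\epsilon|\le C\epsilon^{-13},\qquad\sum_qe^{3q}\int\dist(x,S_\epsilon)^2\,d\varsigma_q(x)\le C\epsilon.
\end{equation}

Let $v_x$ be unit vectors in a Hilbert space with $\|v_x-v_{x'}\|\le B|x-x'|$. For a signed measure $\alpha$ put $T(\alpha)=\int v_xv_x^*\,d\alpha(x)$. Its trace and Hilbert--Schmidt norms satisfy
\begin{equation}\label{trace}
\|T(\alpha)\|_1\le\sqrt{2|S_\epsilon|}\,\|T(\alpha)\|_2+B^2\int\dist(x,S_\epsilon)^2\,d|\alpha|(x).
\end{equation}
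Indeed, let $U$ project onto the orthogonal complement of $\{v_s:s\in S_\epsilon\}$. Then $T-UTU$ has rank at most $2|S_\epsilon|$ and Hilbert--Schmidt norm at most $\|T\|_2$, while $\|UTU\|_1\le\int\|Uv_x\|^2d|\alpha|$.

Now let $\Pi$ project onto a subspace $V\subseteq\mathbb R^k$. Take $v_x=\psi(\cdot-\Pi x)$ for a unit vector $\psi\in L^2(V)$, with $B\ge1$, and let $Z$ be independent noise with density $|\psi|^2$. Suppose that a map $\phi$ satisfies $\E|X-\phi(\Pi X+Z)|^2\le s^2$ both for $X\sim\mu_0$ and for $X\sim\nu_0$. We claim that
\begin{equation}\label{smooth}
W_2(\mu_0,\nu_0)\le C\big(s+l^{-1/2}+B^2\|T(\sigma)\|_2^{1/8}\big).
\end{equation}
We may assume $\|T(\sigma)\|_2\le1$. Taking $\epsilon=\|T(\sigma)\|_2^{1/8}$ in (\ref{cover}) and (\ref{trace}) gives $\|T(\sigma)\|_1\le CB^2\|T(\sigma)\|_2^{1/8}$. Testing $T(\sigma)$ against multiplication operators shows that $\int|v_x|^2d\sigma(x)$ has $L^1$ norm at most $\|T(\sigma)\|_1$. So we can couple $X\sim\mu_0$, $X'\sim\nu_0$ and their noises such that $\Pi X+Z=\Pi X'+Z'$ on an event $\Omega$ with
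\[p:=\PP(\Omega^c)\le\|T(\sigma)\|_1+2l^{-1/2}.\]
We may assume $p\le1/2$. The laws of $X$ and $X'$ given $\Omega$ are then within $Cs$ in $W_2$. Write $X=\theta(\xi)$ with $\xi$ uniform. Conditioning on $\Omega$ changes the distribution function of $\xi$, and hence its quantile function, by at most $p$. It therefore moves the law of $X$ by at most $M_Xp$ in $W_2$. The same holds for $X'$, which proves (\ref{smooth}).

We also need two identities for $x,x',z\in[1,2]^k$. With $\E_z$ denoting expectation under $p_z^u$, the Poisson generating function gives
\begin{align}
\E_z\frac{p^u_xp^u_{x'}}{(p_z^u)^2}&=\exp\Big\{\frac uk\sum_b\frac{(x_b-z_b)(x'_b-z_b)}{z_b}\Big\},\label{two}\\
\E_z\Big(\frac{p^u_x}{p^u_z}\Big)^3&=\exp\Big\{\frac uk\sum_b\frac{(x_b-z_b)^2(x_b+2z_b)}{z_b^2}\Big\}\le e^{4u|x-z|^2}.\label{three}
\end{align}

\subsubsection*{Proof of part (b)}
Take $V=\mathbb R^k$ and $v_x(w)\propto e^{-\lambda|w-x|^2}$. Then $\langle v_x,v_{x'}\rangle=e^{-\lambda|x-x'|^2/2}$, $B^2=\lambda$, and
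\[\|T(\sigma)\|_2^2=I(\lambda):=\iint e^{-\lambda|x-x'|^2}d\sigma(x)\,d\sigma(x').\]
We first bound $I(\lambda)$ for $0<\lambda\le\lambda_0:=t/1000$.

{\em Localisation.} Let $z(y)$ maximise $p_z^{t/2}(y)$ over a $t^{-1/2}$-net of $\mathcal C$ with at most $C\sqrt t$ points. If $w$ is the net point nearest to $x$, and $y\sim p_x^{t/2}$, then
\[\PP_x\{z(y)=z\}\le\E_x\big(p_z^{t/2}/p_w^{t/2}\big)^{1/2}\le\exp\Big\{\frac t2\Big(-\frac{|z-w|^2}{16}+\frac{|x-w||z-w|}2\Big)\Big\}.\]
The inner bracket is at most $-|x-z|^2/64+3|x-w|^2$. For $\varsigma_q$-almost every $x$ we have $t|x-w|^2\le2+2q$, since $t\le l$. For these $x$,
\begin{equation}\label{local}
\E_xe^{t|x-z(y)|^2/128}\le C\sqrt t\,e^{3q}.
\end{equation}

Put $u=4\lambda$, $d\sigma^y(x)=p_x^{t/2}(y)\,d\sigma(x)$ and $F_y=P_u\sigma^y/p^u_{z(y)}$. Norms of $F_y$ are taken under $p^u_{z(y)}$. By thinning, a sample from $p_x^t$ yields independent samples from $p_x^{t/2}$ and $p_x^u$. Hence $\sum_y\|F_y\|_1\le e^{-\Lambda}$. By (\ref{three}) and (\ref{local}), $\sum_y\|F_y\|_3\le C\sqrt t$. Since $\|F\|_2\le\|F\|_1^{1/4}\|F\|_3^{3/4}$, H\"older's inequality gives $\sum_y\|F_y\|_2\le C\sqrt t\,e^{-\Lambda/4}$.

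Write $z=z(y)$ and $d\alpha^y=e^{\lambda|x-z|^2}d\sigma^y$. Then
\[\|T(\alpha^y)\|_2^2=\iint e^{2\lambda\langle x-z,x'-z\rangle}d\sigma^y(x)\,d\sigma^y(x')\le\|F_y\|_2^2.\]
To see the inequality, expand both this kernel and (\ref{two}) in monomials. Both double integrals become sums of squared moments with positive coefficients, and $u/z_b\ge2\lambda$. Apply (\ref{trace}) to each $\alpha^y$ with $\epsilon=e^{-\Lambda/32}$, and use (\ref{cover}) and (\ref{local}). This yields
\[\sum_y\|T(\alpha^y)\|_1\le C\epsilon^{-7}\sqrt t\,e^{-\Lambda/4}+C\lambda\sqrt t\,\epsilon\le Ct^2e^{-\Lambda/32}.\]

{\em Reflection.} For any $w\in\mathbb R^k$, reflection about $(z+w)/2$ is a unitary operator $O$ with $Ov_x=v_{z+w-x}$. Completing the square gives
\[\operatorname{tr}\{OT(\alpha^y)\}=e^{\lambda|w-z|^2/2}\int e^{-\lambda|x-w|^2}d\sigma^y(x).\]
So the last integral has modulus at most $\|T(\alpha^y)\|_1$. Sum over $y$, and integrate $w$ against $\sigma$. If $C_2$ is large, we obtain
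\[|I(\lambda)|\le Ct^2e^{-\Lambda/32}\le16e^{-\Lambda/64},\qquad0<\lambda\le\lambda_0.\]

{\em Continuation.} The function $I$ is entire, and $|I|\le16$ on the right half-plane. The map $\lambda\mapsto\sqrt{\lambda^2-\lambda_0^2}$ sends that half-plane, slit along $[0,\lambda_0]$, onto a half-plane. Seen from a real $\lambda>\lambda_0$, the slit therefore has harmonic measure $(2/\pi)\arcsin(\lambda_0/\lambda)\ge\lambda_0/(2\lambda)$. As $\log|I|$ is subharmonic,
\[I(\lambda)\le16\exp\{-\lambda_0\Lambda/(128\lambda)\}.\]
Choose $\lambda=\lambda_0\Lambda/(6144\log t)$, which lies between $\max(1,\lambda_0)$ and $t^2$ for large $C_2$. Then $I(\lambda)\le16t^{-48}$, and the last term of (\ref{smooth}) is at most $C/t\le C/\sqrt{t\Lambda}$.

The noise $Z$ is Gaussian, with variance $1/(4\lambda)$ in each unit direction. Let $\phi$ be the nearest-point map onto a $\lambda^{-1/2}$-net of $\mathcal C$ with at most $Ct$ points. Given $X=x\in\mathcal C$, a net point $z$ with $|x-z|\ge2\lambda^{-1/2}$ is preferred to the net point nearest $x$ with probability at most $e^{-c\lambda|x-z|^2}$. A union bound and integration give $s^2\le C(\log t)/\lambda\le C(\log t)^2/(t\Lambda)$. Now (\ref{smooth}) proves (b).

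\subsubsection*{Proof of part (a)}
By thinning we may assume $t\le\Lambda/8$. Let $F=P_t\sigma/p^t_{\mathbf1}$. Interpolating as above, (\ref{three}) gives $\|F\|_2\le4e^{t-\Lambda/4}\le4e^{-\Lambda/8}$. Translate all measures by $-\mathbf1$, so that $|x|\le1$ on their supports, and put $M_j=\int x^{\otimes j}d\sigma$. By (\ref{two}), $\|F\|_2^2=\sum_jt^j\|M_j\|^2/j!$.

Let $J=\Lambda/\{8\log(e+\Lambda/t)\}$. For $j\le J$ we have $j!/t^j\le e^{\Lambda/8}$, and so $\|M_j\|\le4e^{-J/2}$. Always $\|M_j\|\le4$. Thus $\|M_j\|\le4e^{(j-J)/2}$ for all $j$, and for every complex vector $\omega$,
\begin{equation}\label{low}
|\hat\sigma(\omega)|\le4e^{2|\omega|-J/2},\qquad\text{where }\hat\sigma(\omega)=\int e^{i\langle\omega,x\rangle}d\sigma(x).
\end{equation}

We extend this bound to higher frequencies in the directions in which $\mathcal C$ is thin. Let $D=c_1J$ with $c_1$ small. We may assume $D\ge2$, since otherwise (a) is trivial. For $0\le j\le j_*=\lceil\log_2D\rceil$, let $V_j$ be spanned by the values of the two curves at multiples of $2^{-j}$. Then $\dim V_j\le2^{j+2}$, and $\mathcal C$ lies within $C2^{-j}$ of $V_j$. For $\omega\in V=V_{j_*}$, let $\omega_j$ be its component in $V_j\ominus V_{j-1}$, where $V_{-1}=0$. Define
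\[\|\omega\|_*=\sum_j\Big(2^{j/8}\sup_{x\in\mathcal C}|\langle\omega_j,x\rangle|+4^{-j}|\omega_j|\Big).\]
The projection of $\mathcal C$ onto $V_j\ominus V_{j-1}$ has radius at most $C2^{-j}$, so $\|\omega\|_*\le C|\omega|$. It also has $\epsilon$-nets of size $C/\epsilon$, so by Dudley's entropy bound its Gaussian width is at most $C2^{-j}\sqrt{j+1}$.

Let $\varphi$ be the centred Gaussian density on $V$ with standard deviation $D2^{3j/4}$ on $V_j\ominus V_{j-1}$. Under $\varphi$,
\[\E\|\omega\|_*\le CD\sum_j\big(2^{-j/8}\sqrt{j+1}+2^{-3j/4}\big)\le C_3D,\qquad\int|\nabla\sqrt\varphi|^2\le\sum_j\frac{2^j}{D^22^{3j/2}}\le\frac C{D^2}.\]
Let $\chi:[0,\infty)\to[0,1]$ be 1-Lipschitz, equal to 1 on $[0,2]$ and to 0 beyond 3. Define the unit vector $\psi$ through its Fourier transform,
\[\hat\psi(\omega)\propto\sqrt{\varphi(\omega)}\ \chi\big(\|\omega\|_*/(C_3D)\big).\]
The use of a compactly supported function of small Dirichlet energy goes back to Yudin (1976). By Markov's inequality the normalising factor is at most $\sqrt2$. Hence $\E|Z|^2=\int|\nabla\hat\psi|^2\le C/D^2$, and with $\phi$ the identity we have $s\le C/D$. On the support of $\hat\psi$ we have $|\omega|\le CD^3$, so we may take $B=CD^3$. In Fourier variables, $T(\sigma)$ has kernel $\hat\psi(\omega)\hat\psi(\omega')\hat\sigma(\omega'-\omega)$. Therefore
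\[\|T(\sigma)\|_2\le\sup\{|\hat\sigma(\omega)|:\omega\in V,\ \|\omega\|_*\le6C_3D\}.\]

Fix such an $\omega$. Put $\omega(\zeta)=\sum_j\zeta^j\omega_j$ and $\Phi(\zeta)=\hat\sigma(\omega(\zeta))$. On $|\zeta|=1/4$ we have $|\omega(\zeta)|\le CD$, so (\ref{low}) gives $|\Phi|\le4e^{CD-J/2}$. On $|\zeta|=2^{1/8}$ we have $\sup_{\mathcal C}|\langle\omega(\zeta),x\rangle|\le CD$ and $|\omega(\zeta)|\le CD^4\le\sqrt l$. Thus $|\langle\omega(\zeta),x\rangle|\le CD+q$ for $\varsigma_q$-almost every $x$, and $|\Phi|\le Ce^{CD}$ there. Hadamard's three circles theorem gives
\[|\hat\sigma(\omega)|=|\Phi(1)|\le Ce^{CD-J/34}\le Ce^{-D}\]
for small $c_1$. The last term of (\ref{smooth}) is at most $CD^6e^{-D/8}\le C/D$, which proves (a). \qed

\subsection*{Appendix C: Proof of the upper bound in Theorem \ref{thm}}
\subsubsection*{Least squares and trivial cases}
For completeness we recall the standard proof of (\ref{old}). Let $k=\lceil\sqrt t\rceil$. Fit $A$ by least squares over the matrices with $k$ row groups, $k$ column groups and entries in $\rho\{0,1/k,\dots,1\}$. There are at most $e^H$ of these, with $H=Cm\log(e+t)$. One of them, $\Theta^*$, is entrywise within $C\rho/k$ of $\Theta=(\rho f(\xi_i,\eta_j))$. By Bernstein's inequality, with probability at least $1-e^{-m}$ every member $\Theta'$ satisfies
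\[\operatorname{tr}\{(A-\Theta)^\top(\Theta'-\Theta^*)\}\le C\big(\sqrt{\rho H}\,\|\Theta'-\Theta^*\|_F+\rho H\big).\]
On this event the minimiser obeys $\|\hat\Theta-\Theta\|_F^2\le C(\rho^2ml/k^2+\rho H)$. The step function of $\hat\Theta/\rho$ therefore has risk at most $C\{\log(e+t)/t+1/l\}$.

Let $\kappa\le1/32$ be a constant to be chosen last. Least squares attains $CR^+$ if $\Gamma^+=\log(e+t)/t$ or $t\ge m^\kappa$. A constant estimator suffices if $l$ or $\tau$ is bounded, or if $t\le m^{-\kappa}$, because then $R^+\ge c$. So assume that $l$ and $\tau$ are large, and that
\begin{equation}\label{range}
m^{-\kappa}\le t\le m^\kappa,\qquad\Gamma^+=\{\log(e+\tau)/\tau\}^{2/5}\le\log(e+t)/t.
\end{equation}

\subsubsection*{The choices in Algorithm \ref{alg}}
We distinguish two cases. In each we first discard at most $\sqrt l$ columns, so that $l=kh$. This changes $l,t,\tau$ by a factor tending to one, which affects none of the estimates.

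{\em Case I: $m\le l^8$.} Take $k=\lfloor\min\{(\tau/\log\tau)^{1/5},\sqrt l\}\rfloor$ and $t'=t$. For each row $i>n$, record the counts $N_{ib}$. Every $(f',\eta')\in\mathcal F\times[0,1]^l$ is called a candidate.

{\em Case II: $m>l^8$.} Take $h=\lceil l^{1/50}\rceil$, $k=\lfloor l/h\rfloor$ and $t'=t/8$. Independently for each row $i>n$ and group $b$, draw $n_b\sim\operatorname{Poisson}(h/8)$. Record the number of edges to $\min(n_b,h)$ members of the group, sampled without replacement. A pair $(f',\eta')\in\mathcal F\times[0,1]^l$ is a candidate if its within-group error for $\hat G$ is at most $C_1/k$.

In both cases, add an independent $\operatorname{Poisson}(t'/k)$ variable to each count. Let $P_{f',\eta'}$ be the law of the resulting vector under $(f',\eta')$, with $\hat G$ held fixed.

Lemma \ref{group} applies. In Case I, $t\le l$ and (\ref{range}) gives $t\le C(\tau/\log\tau)^{1/2}$, so $20t\le k^3$. In Case II, $\tau=t^2m/l\ge l^6$. Consequently
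\begin{equation}\label{beta}
\E\beta_{\hat G}^2\le C(\Gamma^++1/l),
\end{equation}
and the true pair is a candidate with probability at least $1-C/l$.

\subsubsection*{Each candidate gives a perturbed curve}
We show that every candidate has a perturbed curve $\mu$, with underlying curve $\mathbf1+\theta'_{\hat G}$, such that
\begin{equation}\label{pois}
\|P_{f',\eta'}-P_{t'}\mu\|\le m^{-c},
\end{equation}
where $c$ does not depend on $\kappa$. In Case I take $\mu=\mu_0$. Replacing each Bernoulli variable by a Poisson variable of the same mean costs at most $2l\rho^2=2t^2/l\le Cm^{-1/16}$ in total.

In Case II, fix $x$. Let $\bar u_b$ and $v_b$ be the mean and variance of the $h$ numbers $f'(x,\eta'_j)$, $j\in g_b$. Write $\beta(x)$ for the candidate's within-group error, and put $a(x)=8h^6\sum_bv_b=8h^6k\beta(x)^2$. As $\beta(\cdot)$ is Lipschitz and bounded, $\sup_x\beta(x)^3\le C\int\beta(x)^2dx\le Ck^{-2}$. For large $l$ we therefore have
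\begin{equation}\label{mass}
\sup_xa(x)\le Ch^6k^{-1/3}\le l^{-1/5},\qquad\int_0^1a(x)\,dx\le Ch^6/k\le l^{-3/4}.
\end{equation}

Define a linear functional $\mathcal B_b$ on polynomials in $u$ of degree at most $h$, by sending $u^j$ to the average product of $j$ of these $h$ numbers, taken with distinct indices. This is the classical polar form. Given $n_b\le h$, the law of the recorded count is obtained by applying $\mathcal B_b$ to the $\operatorname{Binomial}(n_b,\rho u)$ probabilities. The value of $\mathcal B_b$ at $(u-\bar u_b)^j$ is the corresponding average product of centred numbers. It is zero for $j=1$, and has modulus at most $v_b^{j/2}$ by Maclaurin's inequality.

Choose an interval in $[0,1]$ of length $1/h$ with endpoint $\bar u_b$. On it, Markov's polynomial inequality gives $\|p'\|_\infty\le2h^3\|p\|_\infty$. Since $2h^3\sqrt{v_b}\le1$, Taylor expansion yields
\[|\mathcal B_bp-p(\bar u_b)|\le4h^6v_b\|p\|_\infty.\]
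Markov's inequality also shows that $\|p\|_\infty$ is at most twice the maximum of $|p|$ on the grid of mesh $1/(2h^3)$ in this interval. By the Hahn--Banach theorem, $\mathcal B_b$ is integration against $\delta_{\bar u_b}+\alpha_b$, for a signed measure $\alpha_b$ on the grid with $\|\alpha_b\|\le8h^6v_b$. Taking the solution of least Euclidean norm makes the choice measurable in $x$.

Let $\mu$ be $\int\bigotimes_b(\delta_{\bar u_b}+\alpha_b)\,dx$ translated by $\mathbf1$, and let $\mu_q$ collect the terms with $q$ factors $\alpha_b$. Then $\|\mu_q\|\le\int a(x)^qdx$, so (\ref{mass}) gives the mass conditions of Definition \ref{pc}. At level $q$ there are at most $\{k(4h^2+1)\}^q\le l^{2q}$ possible displacements, each of squared norm at most $q/(kh^2)\le q/l$.

Averaging $\operatorname{Binomial}(n_b,\rho u)$ over $n_b$ gives $\operatorname{Poisson}(t'u/k)$. So the only error in (\ref{pois}) comes from the event that some $n_b>h$. It is at most $3ke^{-h}\le m^{-c}$, because $h\ge L/K$.

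\subsubsection*{Minimum distance estimation}
Condition on $\eta$ and the first $n$ rows, and suppose that the true pair is a candidate. The remaining count vectors are independent with law $P=P_{f,\eta}$. We use the estimator of Yatracos (Devroye and Lugosi 2001, Chapters 6--7). From a list $P_1,\dots,P_N$ it selects $\hat P$ such that, with probability at least $1-1/m$,
\[\|\hat P-P\|\le3\min_j\|P_j-P\|+C\sqrt{\log(Nm)/m}.\]
Put $\epsilon=m^{-1/4}$. The class $\mathcal F$ has a uniform $\epsilon$-cover of size $e^{C/\epsilon^2}$. Classify candidates by the cell of $f'$ in this cover, and by how many $\eta'_j$ from each group fall in each cell of an $\epsilon$-grid. Two candidates in the same class have laws within $Ct\epsilon$, as is seen by permuting columns within groups. List one candidate from each class. Since $k\le\sqrt m$, we have $\log N\le Cm^{3/4}\log m$, and hence $\|\hat P-P\|\le m^{-1/9}$.

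By (\ref{pois}), the perturbed curves of the true and selected candidates satisfy $\|P_{t'}(\mu-\nu)\|\le e^{-\Lambda}$. Here $\Lambda=c_0L$, with $c_0\le1/16$ independent of $\kappa$. Now choose $\kappa\le c_0/C_2$. Applying Lemma \ref{decon}(a), and also (b) when $t>L$, gives $W_2^2(\mu_0,\nu_0)\le C(\Delta^++1/l)$. By the triangle inequality,
\[\delta(\hat f,f)\le W_2(\mu_0,\nu_0)+\beta_{\hat G}+M_YW_2\Big(l^{-1}\sum_j\delta_{\eta_j},\ \mathcal U(0,1)\Big).\]
The exceptional events have probability at most $C/l$, and the loss is at most one. With (\ref{beta}), the risk is at most $CR^+$. \qed

\subsection*{Appendix D: Proof of the lower bound in Theorem \ref{thm}}
We bound $\MISE$ below by multiples of $1/l$, $\min(1,\Delta)$ and $\min(1,\Gamma)$ in turn. For the first two we use Le Cam's method: if the data laws under $f,f'\in\mathcal F$ differ by at most $1$ in total variation norm, then $\MISE\ge c\delta^2(f,f')$.

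Put $\alpha=2\rho/(1-\rho/2)\le4\rho$. Let $\chi_j$ be the $j$th entry of a row, standardised under $\operatorname{Bernoulli}(\rho/2)$. With respect to that product law, a row with probabilities $\rho(1/2+u_j)$ has likelihood ratio
\begin{equation}\label{lr}
\prod_j(1+\sqrt\alpha\,u_j\chi_j).
\end{equation}

\subsubsection*{The sampling term}
Let $F$ be the distribution function with density $1+(2y-1)/(2\sqrt l)$. Take $f(x,y)=cy$ and $f'(x,y)=cF^{-1}(y)$. The two experiments apply the same Markov kernel to $l$ draws from the uniform law and from $F$. Their Kullback--Leibler divergence is thus at most $1/12$. Also $\delta(f,f')\ge|\iint(f-f')|\ge c/\sqrt l$. Hence $\MISE\ge c/l$.

\subsubsection*{The deconvolution term}
We match moments by duality, as in Lepski et al.\ (1999). The new point is that a star of short total length can carry the required measures in high dimension. For small $c_1,c_2$ and large $C_4$, set
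\[a=\frac{c_1}{64}\min\{1,\sqrt{L/t}\},\quad d=\lfloor\log_2(c_1/a)\rfloor,\quad D=\max\Big\{d,\Big\lceil\frac{C_4L}{\log(e+L/t)}\Big\rceil\Big\},\quad s=\frac{c_2ad}D.\]
Then $d\ge6$. If $t\le L$ then $d=6$, and if $t>L$ then $d\asymp1+\log(t/L)$ and $D\asymp L$. In both cases $s^2\asymp\min(1,\Delta)$.

{\em Matching moments.} Let $\mu_0$ be uniform on $\{\pm s\}^d$. By Carath\'eodory's theorem, some law $\nu_0$ on at most $\sum_{j\le d/100}\binom dj\le e^{0.06d}$ of these vertices has the same moments up to total degree $d/100$. Let
\[\mathcal S=\{uv:|u|\le a,\ v\in\{\pm1\}^d\}.\]
Consider a polynomial $p$ of degree at most $D$ with $|p|\le1$ on $\mathcal S$, and let $p_j$ be its homogeneous parts. A univariate polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded at complex $z$ by $(|z|+\sqrt{1+|z|^2})^D\le e^{D|z|}$; this is the Bernstein--Walsh inequality. Cauchy's estimate bounds its $j$th coefficient by $(eD/j)^j$. Applying this on each line of the star gives $|p_j(sv)|\le\{eDs/(aj)\}^j$. Therefore
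\[\Big|\int p\,d(\mu_0-\nu_0)\Big|\le2\sum_{j>d/100}(100ec_2)^j\le\frac1{10}.\]
By the Hahn--Banach theorem there is a signed measure $\varkappa$ on $\mathcal S$, with $\|\varkappa\|\le1/10$, such that $\mu_0-\nu_0-\varkappa$ annihilates all polynomials of degree at most $D$. Its parts $\varkappa^\pm$ have equal masses, at most $1/20$.

A path of length $T=2^{d+1}a\le2c_1$ in the supremum norm covers $\mathcal S$. Let $\lambda$ be the image of normalised arclength. Let $\mu$ and $\nu$ be the probability laws proportional to
\[\mu_0+\varkappa^-+\lambda/20\qquad\text{and}\qquad\nu_0+\varkappa^++\lambda/20.\]
They have a common normalising constant, at most $1.1$, and equal moments up to degree $D$. Each lifts to a law on $[0,T]$ which dominates $1/(22T)$ times Lebesgue measure. Through its quantile function, each is the image of the uniform law under a $22T$-Lipschitz map $\theta:[0,1]\to\mathcal S$.

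Let $\varphi_1,\dots,\varphi_d$ be tents of height one on consecutive intervals of length $1/d$. The formula $1/2+\sum_r\theta_r(x)\varphi_r(y)$ defines graphons $f_\mu$ and $f_\nu$. Both lie in $\mathcal F$ for small $c_1$, since $2da\le2c_1$.

{\em Separation.} Fix couplings $\pi,\pi'$, and regard the rows of both graphons as elements of $L^2(\pi')$. Rows of $f_\mu$ belonging to vertices at Hamming distance $j$ are at squared distance $4s^2j/(3d)$. Vertices whose rows share a ball of radius $s/4$ thus differ in at most $3d/16$ coordinates. By Hoeffding's inequality they form a fraction at most $e^{-0.195d}$ of the cube. Hence at least half of the vertices give rows that are further than $s/4$ from every row of $f_\nu$ belonging to an atom of $\nu_0$. These vertices have $\mu$-mass at least $5/11$, and the atoms of $\nu_0$ have $\nu$-mass at least $10/11$. So $\delta^2(f_\mu,f_\nu)\ge s^2/48$.

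{\em Indistinguishability.} Reveal $\eta$, so that the rows are independent. Expand (\ref{lr}) in the orthonormal products of the $\chi_j$. A coefficient of order $j$ is a polynomial of degree $j$ in $\theta$, of modulus at most $(\sqrt\alpha\,a)^j$. The squared $L^2$ distance between the likelihood ratios of the two row laws is therefore at most
\[4\sum_{j>D}\binom lj(4\rho a^2)^j\le4\sum_{j>D}\Big(\frac{4eta^2}D\Big)^j\le4\sum_{j>D}(e+L/t)^{-j/2}\le12m^{-C_4/2}.\]
The middle step uses $ta^2/D\le c_1^2\min(1,t/L)\log(e+L/t)$. For large $C_4$, the laws of all $m$ rows differ by at most $1$. Thus $\MISE\ge c\min(1,\Delta)$.

\subsubsection*{The grouping term}
We combine a random packing of the type used by McMillan and Smith (2018) with a conditional second moment calculation, as in Banks et al.\ (2016). Let $k=\lceil k_0/\sqrt{\min(1,\Gamma)}\rceil$, with $k_0$ large. If $k^2>l$, the sampling term suffices, so assume $k^2\le l$. As $k^{-2}\le\Gamma$,
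\begin{equation}\label{kc}
\tau\le Ck^5\log k,\qquad r:=t/k^2\le\log(e+w),\quad\text{where }w=l\sqrt t/m.
\end{equation}
Let $a=c_3/k$ with $c_3$ small. Let $\varphi_p(x)=\sin(2\pi kx)$ on $I_p=[(p-1)/k,p/k)$, and zero elsewhere. For $H\in\{\pm1\}^{k\times k}$ put
\[f_H=\tfrac12+u_H,\qquad u_H(x,y)=a\sum_{p,q}H_{pq}\varphi_p(x)\varphi_q(y).\]
Then $f_H\in\mathcal F$ and $\iint u_H^2=a^2/4$.

{\em Separation.} A uniform sign matrix has operator norm at most $C\sqrt k$ with probability at least $1/2$. Draw $N=\lceil e^{k^2/1000}\rceil$ independent matrices conditioned on this event. For a given pair, Hoeffding's inequality shows that
\begin{equation}\label{pack}
\operatorname{tr}(H^\top UH'V^\top)\le k^2/8\quad\text{for all signed permutation matrices }U,V,
\end{equation}
except with probability at most $4(2^kk!)^2e^{-k^2/128}$. For large $k_0$ we can thus fix a family in which (\ref{pack}) holds for every pair.

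For a coupling $\pi$, the matrix $\big(k\int\varphi_p(x)\varphi_{p'}(x')d\pi\big)_{pp'}$ has absolute row and column sums at most one. By Birkhoff's theorem it is a convex combination of signed permutation matrices. Under any couplings, the inner product of $u_H$ and $u_{H'}$ is therefore at most $a^2/8$. Hence $\delta^2(f_H,f_{H'})\ge a^2/4$.

{\em Indistinguishability.} Let $\Omega$ be the event that every $I_q$ contains at most $2l/k$ of the $\eta_j$. Then $\PP(\Omega)\ge1-ke^{-k/3}\ge0.9$. Let $P_H$ be the law of $A$ under $f_H$ given $\Omega$, and let $P_0$ be its law under $f=1/2$. Primes now denote independent copies of the latent variables. By (\ref{lr}),
\[\int\Big(\frac{dP_H}{dP_0}\Big)^2dP_0\le2\,\E_{\eta,\eta'}\big[\mathbf1_{\Omega\cap\Omega'}(\E_{\xi,\xi'}e^X)^m\big],\qquad X=\alpha\sum_ju_H(\xi,\eta_j)u_H(\xi',\eta'_j).\]
Put $O_{qq'}=\sum_j\varphi_q(\eta_j)\varphi_{q'}(\eta'_j)$. Given $\eta,\eta'$, the variable $X$ is symmetric, $|X|\le4c_3^2r$, and
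\[\E X^2=\alpha^2a^4(2k)^{-2}\|HOH^\top\|_F^2\le C\rho^2a^4\|O\|_F^2.\]
Since $\cosh x\le1+x^2e^{|x|}$, it follows that
\[(\E e^X)^m\le\exp(\vartheta\|O\|_F^2/l),\qquad\vartheta=C\tau a^4e^{4c_3^2r}.\]
We have $\vartheta\le Cc_3^4k\log k$, with $C$ independent of $c_3$. For $r\le2$ this is immediate from (\ref{kc}). For $r>2$ it follows from $w\ge e^r/2$ and $\tau=k^5r^{5/2}/w$.

On $\Omega$ we have $|O_{qq'}|\le x_0:=2l/k$. There $O_{qq'}^2=\Psi(O_{qq'})$, for the convex function $\Psi(x)=x^2-(|x|-x_0)_+^2$. Given the numbers of pairs $(\eta_j,\eta'_j)$ in the cells $I_q\times I_{q'}$, the $O_{qq'}$ are independent sums of symmetric variables. By convexity, the conditional mean of $e^{\vartheta\Psi(O_{qq'})/l}$ increases with the count of its cell. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983): the mean of a product of non-negative increasing functions of distinct counts is at most the product of the means. Thus
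\[\int\Big(\frac{dP_H}{dP_0}\Big)^2dP_0\le2\big(\E e^{\vartheta\Psi(O_{11})/l}\big)^{k^2}.\]

The variable $O_{11}$ is a sum of independent centred terms bounded by one, with variance at most $l/k^2$. Bennett's inequality gives $\PP(|O_{11}|\ge x)\le2e^{-I(x)}$, with $I(x)=(x/2)\log(1+xk^2/l)$. Hence $\E e^{I(|O_{11}|)/2}\le3$. By concavity of the logarithm,
\[I(x)\ge\frac{x\min(x,x_0)}{2x_0}\log(1+2k)\ge\frac{k\log k}{8l}\,\Psi(x).\]
For small $c_3$, Jensen's inequality now gives $\E e^{\vartheta\Psi(O_{11})/l}\le3^{Cc_3^4}$. Consequently
\[\mathrm{KL}(P_H\,\|\,P_0)\le\log2+Cc_3^4k^2\le\tfrac14\log N.\]
By Fano's inequality, given $\Omega$, every test for $H$ has average error probability at least $1/2$. Therefore $\MISE\ge ca^2\ge c\min(1,\Gamma)$. \qed

\end{document}
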